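\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\B}{\mathbf{B}}
\newcommand{\tl}{\tilde\lambda}

\begin{document}

\title{Global output agreement of incrementally passive input-affine systems without a passive internal model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers networks of incrementally passive nonlinear systems that are disturbed by an exosystem and coupled by controllers on the edges. The output agreement theorem of B\"urger and De Persis requires an incrementally passive internal model. We remove this hypothesis for input-affine nodes with $C^2$ data whose relative outputs vary in a subspace independent of the disturbance. The exosystem is arbitrary on a compact forward invariant set. If the regulator equations have bounded solutions, then continuous finite-dimensional edge controllers keep every solution bounded and make the disagreement decay exponentially, at a rate that may depend on the solution. The result is global and needs no minimum-phase property. The controllers are locally Lipschitz for real analytic data. For recurrent exosystems the condition on the regulator equations is also necessary.
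\end{abstract}

\section{Introduction}

Steering the outputs of coupled systems to a common trajectory is a basic task of cooperative control, with applications from oscillator synchronization to the balancing of inventories. Under persistent disturbances the couplings have to reproduce the signals that sustain agreement, and the task becomes one of decentralized output regulation.

Building on \cite{PM08}, B\"urger and De Persis (\cite[Theorem 1]{BD13}, \cite[Theorem 1]{BD15}) solved this problem for incrementally passive nodes under two hypotheses. The first is that the regulator equations have bounded solutions. The second, which we call (P), is that the steady-state coupling signals are generated by internal models on the edges that are themselves incrementally passive. They verify (P) for constant disturbances and for signals that are linear in the state of a nonexpansive exosystem. Related designs, again with passive internal models, treat sinusoidal input disturbances \cite{BS13} and nodes with a shortage of passivity \cite{KD17}.

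Nonlinear regulation theory offers more general internal models (\cite{BI04}, \cite{MPI07}, \cite{MPI10}), which are placed at the nodes of a network in \cite{IMC14}. These results concern a prescribed compact set of initial states and need zero dynamics with an asymptotically stable compact attractor. The recent global design \cite{WGB26} assumes input-to-state stable inverse dynamics, a linear exosystem and a polynomial steady-state input. None of these results covers incrementally passive networks in general. Their zero dynamics may conserve a quantity, such as the total stock in an inventory system, and then have no compact attractor. Signum couplings as in \cite{CCR12} avoid internal models, but are discontinuous.

The paper makes two contributions. The main one, Theorem \ref{thm}, removes both (P) and the nonexpansiveness of the exosystem. Bounded solvability of the regulator equations then yields \emph{global} output agreement, with exponential convergence of each solution, by finite-dimensional edge controllers that do not communicate. For recurrent exosystems this closes the gap between the necessary and the sufficient conditions of \cite{BD13}. We impose two structural conditions that are absent from \cite[Theorem 1]{BD13}: the nodes are input-affine with $C^2$ data, and their relative outputs vary in a subspace independent of the disturbance. The linear nodes, gradient nodes and inventories of \cite{BD13} have this structure. The second contribution is to delimit the result. We show that (P) fails, for all locally Lipschitz controllers, already for two inventories with a periodic demand, and that the subspace condition cannot be omitted from our theorem.

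Our controllers use the nonlinear Luenberger internal models of \cite{MPI07} and \cite{AP06}, and a monotone gain that runs through a sequence of designs, as in \cite{Mar85}. The new ingredient is a decentralized gain law. It bounds the state of the network before any internal model is known to be valid, and it can only come to rest if the disagreement decays exponentially.

Section \ref{sec.problem} states the problem and the necessary condition. The controllers are constructed in Section \ref{sec.im}. Section \ref{sec.main} contains the main result and two applications, and Section \ref{sec.hyp} examines the hypotheses.

\medskip\noindent\textbf{Preliminaries:} We write $|\cdot|$ for the Euclidean norm, $\1$ for the all-ones vector, and $\mc R(\cdot)$, $\mc N(\cdot)$ for range and null space. The directional derivative of $T$ along a vector field $X$ is $L_XT$. A connected graph with $n$ nodes and $m$ edges is described by its incidence matrix $B$, and $\B=B\otimes I_p$.

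\section{Problem formulation and necessary conditions}\label{sec.problem}

The nodes and the exosystem are
\begin{equation}\label{nodes}
\dot x_i=f_i(x_i,w)+g_i(x_i,w)u_i,\qquad y_i=h_i(x_i,w),\qquad \dot w=s(w),
\end{equation}
with $x_i\in\R^{r_i}$, $u_i,y_i\in\R^p$ and $w\in\R^q$. All maps are globally defined and $C^2$. The initial state $w(0)$ lies in a compact forward invariant set $\mc W$. Unknown constant parameters in a compact set, including frequencies, may be appended to $w$. Edge $k$ carries a controller
\begin{equation}\label{edge}
\dot\xi_k=F_k(\xi_k,v_k),\qquad \lambda_k=H_k(\xi_k,v_k),
\end{equation}
with a Euclidean state space and continuous $F_k,H_k$. The interconnection is
\[
z=\B^Ty,\qquad v=-z,\qquad u=\B\lambda .
\]
With $g=\mathrm{diag}(g_i)\B$, the stacked nodes read $\dot x=f(x,w)+g(x,w)\lambda$ and $z=z(x,w)$, where $x\in\R^r$. We put $\zeta=(x,w)$ and $d=r+q$.

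\begin{definition}
The controllers \eqref{edge} solve the \emph{output agreement problem} if every maximal closed-loop solution with $w(0)\in\mc W$ is defined and bounded on $[0,\infty)$ and satisfies $z(t)\to0$.
\end{definition}

The initial states $x(0)$ and $\xi(0)$ are arbitrary, and uniqueness of solutions is not assumed. We use the regulator equations in the following form.
\begin{itemize}
\item[(R)] For every solution $w$ of the exosystem in $\mc W$ there are bounded continuous functions $x^w,\lambda^w$ on $[0,\infty)$ with
\[
\dot x^w=f(x^w,w)+g(x^w,w)\lambda^w,\qquad z(x^w,w)=0 .
\]
\end{itemize}
Call the exosystem \emph{recurrent} if every point of $\mc W$ belongs to the $\omega$-limit set of some point of $\mc W$. Examples are $s(w)=Sw$ with $S$ skew-symmetric, limit cycles, and transitive chaotic attractors. The next statement is essentially \cite[Proposition 1]{BD13}.

\begin{proposition}\label{nec}
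If the exosystem is recurrent and the output agreement problem is solvable, then (R) holds.
\end{proposition}
\begin{proof}
Given $w^0\in\mc W$, take a closed-loop solution and times $t_i\to\infty$ with $w(t_i)\to w^0$. By the Arzel\`a--Ascoli theorem, a subsequence of its shifts by $t_i$ converges locally uniformly. The limit is a bounded closed-loop solution with $w(0)=w^0$ and $z\equiv0$.
\end{proof}

\section{Internal models for incrementally passive networks}\label{sec.im}

\begin{definition}[cf.\ \cite{PM08}]
Node $i$ is \emph{incrementally passive} if, for every solution $w$ of the exosystem in $\mc W$, there is a $C^1$ function $V_i(t,x_i,x_i')\ge0$ such that
\begin{equation}\label{ip}
\frac{\partial V_i}{\partial t}+\frac{\partial V_i}{\partial x_i}\dot x_i+\frac{\partial V_i}{\partial x_i'}\dot x_i'\le (y_i-y_i')^T(u_i-u_i')
\end{equation}
for all $t\ge0$ and all states and inputs of two copies of \eqref{nodes} driven by $w(t)$. We require $V_i$ to be \emph{regular}: $V_i\to\infty$ as $|x_i|\to\infty$, uniformly for $t\ge0$ and $x_i'$ in bounded sets.
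\end{definition}

\begin{remark}
For a storage function $\frac12(x_i-x_i')^TQ_i(x_i-x_i')$ with $Q_i>0$, affinity in the input is no restriction. Indeed, suppose that $\dot x_i=\tilde f_i(x_i,u_i,w)$, with $\tilde f_i$ continuous, satisfies \eqref{ip}. Dividing by $|x_i-x_i'|$ and letting $x_i'\to x_i$ from every direction gives $Q_i(\tilde f_i(x_i,u_i,w)-\tilde f_i(x_i,u_i',w))=(\partial h_i/\partial x_i)^T(u_i-u_i')$.
\end{remark}

\begin{assumption}\label{ass}
The subspace $\mc Z(w)=\mathrm{span}\{z(x,w)-z(x',w):x,x'\in\R^r\}$ is the same subspace $\mc Z$ for all $w\in\mc W$.
\end{assumption}

The assumption holds whenever $h_i(x_i,w)=h_i^0(x_i)+h_i^1(w)$ for all $i$. It also holds, with $\mc Z=\mc R(\B^T)$, if no map $h_i(\cdot,w)$ takes all its values in an affine hyperplane.

\subsection{The structure imposed by incremental passivity}

No relative degree has been assumed, because incremental passivity provides one. A related rigidity property of nonlinear integrators is observed in \cite{CS22}.

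\begin{lemma}\label{struct}
Let the nodes be incrementally passive and let $w\in\mc W$. Then the matrix $D=(\partial z/\partial x)\,g$ is symmetric and independent of $x$, and $a^TDa>0$ for all $a\notin\mc Z(w)^\perp$.
\end{lemma}
\begin{proof}
Consider the exosystem solution starting at $w$, let $V=\sum_iV_i$, and set $t=0$. The sum of the inequalities \eqref{ip} is affine in $\lambda$ and $\lambda'$, so the coefficients of these inputs on the two sides agree:
\[
\frac{\partial V}{\partial x}g(x,w)=(z(x,w)-z(x',w))^T=-\frac{\partial V}{\partial x'}g(x',w).
\]
Let $x(\alpha)$ and $x'(\alpha')$ be the integral curves of $g(\cdot,w)a$ and $g(\cdot,w)a'$ through $x$ and $x'$, and put $U(\alpha,\alpha')=V(0,x(\alpha),x'(\alpha'))$. Then $\partial_\alpha U=a^T(z-z')$ and $\partial_{\alpha'}U=-a'^T(z-z')$ along these curves. Hence $U$ is $C^2$, and equality of its mixed derivatives gives $D(x',w)=D(x,w)^T$ for all $x,x'$. This proves the first two claims. Consequently,
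\[
U(\alpha,0)=U(0,0)+\alpha\,a^T\big(z(x,w)-z(x',w)\big)+\tfrac12\alpha^2a^TDa .
\]
By regularity, $x(\alpha)$ exists for all $\alpha\in\R$. Since $U\ge0$, either $a^TDa>0$, or the linear coefficient vanishes for all $x,x'$. The latter means $a\in\mc Z(w)^\perp$.
\end{proof}

For the rest of this section, let the nodes be incrementally passive and let Assumption \ref{ass} and (R) hold. By (R), $z(\cdot,w)$ has a zero for each $w\in\mc W$, so $z(x,w)\in\mc Z$ for all $x$. Choose a set $\mc C$ of coordinates of $\R^{mp}$ such that the projection $\mc Z\to\R^{\mc C}$ is bijective, and call its elements \emph{channels}. If $\mc Z=\mc R(\B^T)$, the coordinates on the edges of a spanning tree will do. We set $\lambda_j=0$ for $j\notin\mc C$.

From now on, $z$, $\lambda$, $g$ and $D$ are restricted to the channels. The full vector of relative outputs is a fixed linear function of the restricted one. No nonzero vector supported on $\mc C$ lies in $\mc Z^\perp$, so Lemma \ref{struct} and compactness give $d_0>0$ with
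\[
D\ge d_0I\qquad\text{on }\R^r\times\mc W .
\]
Comparing any trajectory with the solution in (R), we see that $V=\sum_iV_i(t,x_i,x_i^w)$ satisfies
\begin{equation}\label{diss}
\dot V\le z^T\lambda+C|z|
\end{equation}
for a constant $C$ that depends on $\lambda^w$. On the open set $\mc U=\{\det D\neq0\}\supset\R^r\times\mc W$ define
\[
\Lambda=-D^{-1}\Big(\frac{\partial z}{\partial x}f+\frac{\partial z}{\partial w}s\Big),\qquad
X=\begin{pmatrix}f+g\Lambda\\ s\end{pmatrix},\qquad Y=\begin{pmatrix}g\\0\end{pmatrix},\qquad \Theta=\Lambda+L_X\Lambda .
\]
The maps $\Lambda$ and $X$ are $C^1$. With $\tl=\lambda-\Lambda(\zeta)$, the network becomes
\begin{equation}\label{net}
\dot\zeta=X(\zeta)+Y(\zeta)\tl,\qquad \dot z=D\tl .
\end{equation}

\subsection{Internal models on compact sets}

Let $N=2d+2$. The continuous part of the next lemma is a variant of the results of \cite{MPI07} and \cite{AP06}. The analytic part combines an ascending chain argument (cf.\ \cite{JG96}), an internal model of the type in \cite{BI04}, and a dimension count (cf.\ \cite{Son02}).

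\begin{lemma}\label{kkl}
For each compact $\mc K\subset\mc U$ and each channel $j$ there are a diagonal matrix $A\le-I$, a locally Lipschitz map $T:\mc U\to\R^N$ and a continuous compactly supported function $\gamma:\R^N\to\R$ such that
\begin{equation}\label{kkleq}
L_XT=AT+\1\Lambda_j,\qquad \gamma\circ T=\Theta_j\qquad\text{on }\mc K.
\end{equation}
If the data \eqref{nodes} are real analytic, $\gamma$ can be chosen Lipschitz.
\end{lemma}
\begin{proof}
\emph{The general case.} Modify $X$ and $\Lambda_j$ outside a neighborhood of $\mc K$ so that they are $C^1$ on $\R^d$ with compact support. Let $\phi_t$ be the flow of $X$ and $L$ a Lipschitz constant of $X$. For $\sigma>L+1$ put
\[
T_\sigma(\zeta)=\int_0^\infty e^{-\sigma t}\Lambda_j(\phi_{-t}\zeta)\,dt .
\]
This function and all its $\sigma$-derivatives are $C^1$ in $(\zeta,\sigma)$, and $L_XT_\sigma=-\sigma T_\sigma+\Lambda_j$.

Let $O\subset\R^{2d}$ be the open set of pairs with $\Theta_j(\zeta)\ne\Theta_j(\zeta')$. For such a pair, $\Lambda_j(\phi_{-t}\zeta)-\Lambda_j(\phi_{-t}\zeta')$ does not vanish identically on $t\ge0$. Hence $T_\sigma(\zeta)-T_\sigma(\zeta')$ is a nonzero analytic function of $\sigma$, and each of its zeros is a simple zero of one of its $\sigma$-derivatives. By the implicit function theorem, all these zeros lie on countably many $C^1$ graphs over open subsets of $O$. The tuples $(\sigma_1,\dots,\sigma_N)$ that consist of zeros for a single pair therefore lie in countably many $C^1$ images of open subsets of $\R^{2d}$. These form a null set in $\R^N$.

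Choose a tuple outside this set, and put $T=(T_{\sigma_a})_{a=1}^N$ and $A=-\mathrm{diag}(\sigma_a)$. Then $\Theta_j$ is constant on the fibers of $T$. It induces a continuous function on the compact set $T(\mc K)$, which we extend to $\gamma$.

\emph{The analytic case.} Enlarge $\mc K$ to a finite union of closed balls in $\mc U$. Let
\[
\delta_i(\zeta,\zeta')=L_X^i\Lambda_j(\zeta)-L_X^i\Lambda_j(\zeta'),\qquad i\ge0 .
\]
The ring of analytic germs is Noetherian. So near each point of $\mc K\times\mc K$, some $\delta_i$ is a combination of $\delta_0,\dots,\delta_{i-1}$ with analytic coefficients. Differentiation along $(X(\zeta),X(\zeta'))$ shows that all later terms are such combinations on the same neighborhood. By compactness there are $M\ge2$ and $c$ with $|\delta_M|\le c|\delta|$ on $\mc K\times\mc K$, where $\delta=(\delta_0,\dots,\delta_{M-1})$.

Thus, with $\tau=(\Lambda_j,\dots,L_X^{M-1}\Lambda_j)$, we have $L_X^M\Lambda_j=\psi\circ\tau$ on $\mc K$ for a Lipschitz function $\psi$, which we extend to $\R^M$. Let $Z(\tau)=(\tau_1,\dots,\tau_{M-1},\psi(\tau))$. Let $L\ge1$ be a Lipschitz constant of $Z$, and let $\phi_t$ now denote its flow. For $\sigma\ge2L$ define
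\[
T_\sigma(\zeta)=\int_0^\infty e^{-\sigma t}\big(\phi_{-t}\tau(\zeta)\big)_0\,dt .
\]
This is a Lipschitz function of $\tau(\zeta)$. Since $L_X\tau=Z\circ\tau$ on $\mc K$, we again have $L_XT_\sigma=-\sigma T_\sigma+\Lambda_j$ there. Integrating by parts $M$ times and using Gronwall's inequality in the remainder, we get
\begin{equation}\label{expand}
\Big|\sigma\big(T_\sigma(\zeta)-T_\sigma(\zeta')\big)-\sum_{i<M}(-\sigma)^{-i}\delta_i\Big|\le 2L\sigma^{-M}|\delta| .
\end{equation}

For $\zeta,\zeta'\in\mc K$ and $\epsilon\in(0,1]$, consider the polynomial $P(b)=\sum_{i<M}(-\epsilon)^i\delta_ib^i$. Its coefficient vector has norm $|P|\ge\epsilon^{M-1}|\delta|$. Let $\mc S$ be the closure of the set of all $P/|P|$ with $P\ne0$. We use the following facts on globally subanalytic sets \cite{DM96}: closures have the same dimension, images under globally subanalytic maps have no larger dimension, and such maps preserve dimension if their fibers are finite. They give $\dim\mc S\le2d+1$. A nonzero polynomial has finitely many roots, so
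\[
\{(P,b_1,\dots,b_N)\in\mc S\times(0,1)^N:\ P(b_1)=\dots=P(b_N)=0\}
\]
also has dimension at most $2d+1<N$. Choose $(b_1,\dots,b_N)\in(0,1)^N$ outside its projection. As $\mc S$ is compact, there is $c_0>0$ with $\max_a|P(b_a)|\ge c_0|P|$ for all $\zeta,\zeta',\epsilon$.

Now fix $\epsilon<\min\{1,c_0\}/(2L)$ and put $\sigma_a=1/(\epsilon b_a)$. The right side of \eqref{expand} is at most $2L\epsilon|P|$. Hence
\[
\max_a\sigma_a|T_{\sigma_a}(\zeta)-T_{\sigma_a}(\zeta')|\ge(c_0-2L\epsilon)\epsilon^{M-1}|\delta| .
\]
Define $T$ and $A$ as before. Since $\Theta_j(\zeta)-\Theta_j(\zeta')=\delta_0+\delta_1$, the function induced by $\Theta_j$ on $T(\mc K)$ is Lipschitz. It has a compactly supported Lipschitz extension.
\end{proof}

\subsection{The edge controllers}

Apply Lemma \ref{kkl} to the sets $\mc K_\ell=\{|x|\le\ell\}\times\mc W$, $\ell\ge1$, to obtain $A_{j\ell}$, $T_{j\ell}$ and $\gamma_{j\ell}$. Set $A_{j0}=-I$ and $\gamma_{j0}=0$. There are constants $1\le c_1\le c_2\le\dots$ and a continuous, increasing, concave function $\omega$ with $\omega(0)=0$ and $\omega(a)\ge a$ such that
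\[
|\gamma_{j\ell}|\le c_\ell,\qquad |\gamma_{j\ell}(\eta)-\gamma_{j\ell}(\eta')|\le c_\ell\,\omega(|\eta-\eta'|),
\]
and such that $T_{j\ell}$ is bounded by $c_\ell$ and $c_\ell$-Lipschitz near $\mc K_\ell$. In the analytic case we take $\omega(a)=a$. In general, each $\gamma_{j\ell}$ has a bounded concave modulus of continuity $\omega_{j\ell}$, and we take $\omega(a)=a+\sum_{j,\ell}2^{-\ell}\omega_{j\ell}(a)/(1+\sup\omega_{j\ell})$.

Since $a/\omega(a)$ is nondecreasing, the formula $\kappa(a^2/\omega(a))=\omega(a)$, $a>0$, defines an odd, continuous, increasing function $\kappa$ on $\R$. In the analytic case $\kappa(v)=v$. On $v>0$ the ratio $\kappa(v)/v$ is nonincreasing and at least one. With $\Phi(v)=\int_0^v\kappa$, this implies
\begin{gather}
\tfrac12v^2\le\tfrac12v\kappa(v)\le\Phi(v)\le v\kappa(v),\label{Phi}\\
|\kappa(v)|\le\epsilon\,\omega(a),\quad 0<\epsilon\le1,\quad a>0\quad\Longrightarrow\quad|v|\,\omega(a)\le\epsilon a^2 .\label{kappa}
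\end{gather}
For \eqref{kappa}, note that $\epsilon\,\omega(a)=\epsilon\,\kappa(a^2/\omega(a))\le\kappa(\epsilon a^2/\omega(a))$.

Choose integers $\vartheta_\ell\ge\max\{2,c_\ell^2\}$ with $\vartheta_{\ell+1}\ge2\vartheta_\ell$. We call the intervals $(\vartheta_\ell+\frac14,\vartheta_\ell+\frac34)$ \emph{transition zones}. \emph{Stage} $\ell\ge1$ is the interval $[\vartheta_\ell+\frac34,\vartheta_{\ell+1}+\frac14]$, and stage $0$ is $[\frac32,\vartheta_1+\frac14]$. For $\theta$ in stage $\ell$ let $A_j(\theta)=A_{j\ell}$ and $\gamma_j(\cdot,\theta)=\gamma_{j\ell}$, and interpolate affinely in $\theta$ across the transition zones. Then $A_j(\theta)\le-I$ and $|\gamma_j(\cdot,\theta)|\le\theta$.

The controller of channel $j$ has the state $(\eta_j,\mu_j,\hat\theta_j)\in\R^{N+2}$. With $\theta_j=\max\{\hat\theta_j,\frac32\}$, it is
\begin{equation}\label{ctrl}
\begin{aligned}
\dot\eta_j&=A_j(\theta_j)\eta_j+\1\lambda_j,\\
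\dot\mu_j&=-\mu_j+\gamma_j(\eta_j,\theta_j),\\
\dot{\hat\theta}_j&=\theta_j^{-1/2}\,\mathrm{dist}(\theta_j,\mathbb Z)+\theta_j^3|v_j|,\\
\lambda_j&=\mu_j+\theta_j^4\kappa(v_j).
\end{aligned}
\end{equation}
Its only input is the scalar $v_j$. The two terms of the gain law have different roles. The term $\theta_j^3|v_j|$ limits the energy that an incorrect internal model can supply to the network. The distance term lets the gain stop only just below an integer, and only if $v_j$ decays exponentially.

\section{Output agreement under arbitrary exosystems}\label{sec.main}

\begin{theorem}\label{thm}
Consider the network \eqref{nodes} with $C^2$ data and $\mc W$ compact and forward invariant. Let the nodes be incrementally passive and let Assumption \ref{ass} hold.
\begin{itemize}
\item[(i)] If (R) holds, the controllers \eqref{ctrl} solve the output agreement problem. Moreover, for each closed-loop solution there are $C,\beta>0$ with
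\[
|\B^Ty(t)|\le Ce^{-\beta t},\qquad t\ge0 .
\]
The controllers are continuous and have order at most $p(2d+4)$ per edge. They are locally Lipschitz if the data are real analytic.
\item[(ii)] If the exosystem is recurrent, the output agreement problem is solvable if and only if (R) holds.
\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) follows from (i) and Proposition \ref{nec}. The order and regularity of the controllers are clear from the construction.

Fix a maximal solution. The letter $C$ denotes constants that may depend on this solution, but not on time or on the stage. Put
\[
\nu_j=\theta_j^4\kappa(z_j),\qquad \Delta_j=\mu_j-\Lambda_j(\zeta).
\]
By \eqref{net} and \eqref{ctrl},
\begin{equation}\label{Delta}
\tl_j=\Delta_j-\nu_j,\qquad \dot\Delta_j=-\Delta_j+\big(\gamma_j(\eta_j,\theta_j)-\Theta_j(\zeta)\big)-\frac{\partial\Lambda_j}{\partial\zeta}Y\tl .
\end{equation}
The gains $\theta_j$ are nondecreasing and locally Lipschitz in time. Differential relations are understood almost everywhere.

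\medskip\noindent\emph{Step 1: the state of the network is bounded.} On the interval of existence,
\begin{equation}\label{budget}
\int\theta_j|z_j|\,dt\le\int\theta_j^{-2}\dot{\hat\theta}_j\,dt\le\int_{\hat\theta_j(0)}^\infty\max\{a,\tfrac32\}^{-2}\,da<\infty .
\end{equation}
From $|\gamma_j|\le\theta_j$ we get $|\mu_j|\le C\theta_j$. So \eqref{diss} yields $\dot V\le\sum_j(C\theta_j|z_j|-\nu_jz_j)$, where $\nu_jz_j\ge0$. Thus $V$ is bounded, and by regularity so are $\zeta$ and $z$. Moreover,
\begin{equation}\label{L2z}
\int\theta_j^4z_j^2\,dt\le\int\nu_jz_j\,dt<\infty .
\end{equation}

\medskip\noindent\emph{Step 2: an energy estimate.} Step 1 and \eqref{Delta} give $|\Delta_j|\le C\theta_j$ and $|\dot\Delta_j|+|\nu_j|\le C(\theta_j+|\tl|)$. Define
\[
E_j=\theta_j^4\Phi(z_j)-\Delta_jz_j,\qquad R_j=4\theta_j^3\dot\theta_j\Phi(z_j)-\dot\Delta_jz_j,\qquad E=\sum_jE_j .
\]
Then $\dot E_j=-\tl_j\dot z_j+R_j$, and $\dot z=D\tl$ implies
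\begin{equation}\label{energy}
\dot E\le-d_0|\tl|^2+\sum_j|R_j| .
\end{equation}
By \eqref{Phi} and $\dot\theta_j\le1+\theta_j^3|z_j|$,
\begin{equation}\label{Rj}
|R_j|\le4(1+\theta_j^2|z_j|)\,\nu_jz_j+|\dot\Delta_j||z_j| .
\end{equation}
As $z$ is bounded, this is at most
\[
4\nu_jz_j+C\big(\theta_j^4z_j^2+\theta_j|z_j|+\theta_j^2|z_j||\tl|\big).
\]
Young's inequality, \eqref{budget} and \eqref{L2z} now give $E(t)+\frac{d_0}2\int_0^t|\tl|^2\le C$. On the other hand, $E_j\ge\frac12\theta_j^4z_j^2-C\theta_j|z_j|\ge\frac14\theta_j^4z_j^2-C$. We conclude that
\begin{equation}\label{apriori}
E\le C,\qquad\int|\tl|^2dt\le C,\qquad\theta_j^2|z_j|\le C,\qquad\dot\theta_j\le1+\frac{|\nu_j|}{\theta_j}\le C+|\tl|^2 .
\end{equation}
Since $\lambda=\Lambda(\zeta)+\tl$ and $A_j\le-I$, each $\eta_j$ is bounded. By the last inequality in \eqref{apriori}, $\hat\theta_j$ and $\mu_j$ are bounded on bounded time intervals. Hence the solution exists on $[0,\infty)$.

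\medskip\noindent\emph{Step 3: if $\theta_j$ is bounded, then $z_j$ decays exponentially.} In this case $\hat\theta_j$ increases to a limit $\theta^*$. The distance term must vanish at the limit, so $\theta^*$ is an integer and $\theta^*\ge2$. With $a=(\theta^*)^{-1/2}$ we have, for large $t$,
\[
\frac{d}{dt}(\theta^*-\theta_j)\le-a(\theta^*-\theta_j)-|z_j| .
\]
Therefore $\int_t^\infty|z_j|\le\theta^*-\theta_j(t)\le Ce^{-at}$ for large $t$. Since $\dot z=D\tl$ is square integrable, $|z_j(t+h)-z_j(t)|\le C\sqrt h$. So $|z_j|\ge|z_j(t)|/2$ on an interval of length $z_j(t)^2/(4C^2)$ starting at $t$. It follows that $|z_j(t)|^3\le Ce^{-at}$.

It remains to show that all gains are bounded, because then all $\mu_j$ are bounded too. Suppose that the set $J$ of channels with $\theta_j\to\infty$ is not empty. By Step 3 there is $\beta>0$ with $|z_j|\le Ce^{-\beta t}$ for all $j\notin J$.

\medskip\noindent\emph{Step 4: between transitions, the gains grow by a bounded amount.} Call an interval $[t_1,t_2]\subset[t_0,\infty)$ \emph{quiet} if each $\theta_j$, $j\in J$, stays in a single stage on it. The time $t_0$ will be enlarged finitely many times. The constants in this step depend neither on $t_0$ nor on the interval. To begin with, take $t_0$ so large that the whole trajectory $\zeta$ lies in $\mc K_\ell$ for every stage $\ell$ that these gains visit after $t_0$.

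On a quiet interval define
\[
\Gamma(t)=e^{-(t-t_1)}+\int_{t_1}^te^{-(t-t')}|\tl(t')|^2dt',\qquad Q=\Gamma+|\tl|^2 .
\]
Then $\dot\Gamma=-\Gamma+|\tl|^2$. Both $e^{-(t-t_1)}$ and $\int_{t_1}^te^{-(t-t')}|\tl|\,dt'$ are at most $\sqrt{\Gamma(t)}$.

Let $j\in J$ be in stage $\ell$, and put $\chi=\eta_j-T_{j\ell}(\zeta)$. By \eqref{net}, \eqref{kkleq} and the bounds on $T_{j\ell}$, we have $|\dot\chi-A_{j\ell}\chi|\le Cc_\ell|\tl|$ and $|\chi(t_1)|\le Cc_\ell$. Hence $|\chi|\le Cc_\ell\sqrt\Gamma$. By \eqref{kkleq}, concavity of $\omega$ and $c_\ell^2\le\theta_j$,
\[
|\gamma_j(\eta_j,\theta_j)-\Theta_j(\zeta)|\le c_\ell\,\omega(|\chi|)\le C\theta_j\,\omega(\sqrt\Gamma).
\]
For $t'\le t$ we have $\Gamma(t')\le e^{t-t'}\Gamma(t)$, and so $\omega(\sqrt{\Gamma(t')})\le e^{(t-t')/2}\omega(\sqrt{\Gamma(t)})$. Variation of constants in \eqref{Delta}, with $|\Delta_j(t_1)|\le C\theta_j(t_1)$ and $\omega(a)\ge a$, then gives
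\begin{equation}\label{Dbound}
|\Delta_j|\le C\theta_j\,\omega(\sqrt\Gamma),\qquad|\Delta_j|+|\dot\Delta_j|+|\nu_j|\le C\theta_j\,\omega(\sqrt Q).
\end{equation}
In particular $|\kappa(z_j)|\le C\theta_j^{-3}\omega(\sqrt Q)$. For large $t_0$, property \eqref{kappa} applies and yields $|z_j|\,\omega(\sqrt Q)\le C\theta_j^{-3}Q$. Together with \eqref{Phi}, \eqref{Rj}, \eqref{apriori} and \eqref{Dbound}, this gives
\begin{equation}\label{high}
|E_j|+|R_j|\le C\theta_j^{-2}Q,\qquad\theta_j^3|z_j|\le C\sqrt Q .
\end{equation}
We also need a lower bound for $E_j$ in terms of $\Gamma$ alone. By \eqref{Phi}, $E_j\ge|z_j|(\frac12|\nu_j|-|\Delta_j|)$. If $E_j<0$, then $|\nu_j|\le2|\Delta_j|\le C\theta_j\omega(\sqrt\Gamma)$, and \eqref{kappa} applies with $a=\sqrt\Gamma$. Hence $E_j\ge-C\theta_j^{-2}\Gamma$ in all cases.

For $j\notin J$, the gain is bounded and
\[
|E_j|+|R_j|\le C(1+|\tl|)|z_j|\le Ce^{-\beta t}(1+Q).
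\]
Summing over all channels, we obtain for large $t_0$
\[
|E|+\sum_j|R_j|\le\frac{d_0}8Q+Ce^{-\beta t},\qquad E\ge-\frac{d_0}8\Gamma-Ce^{-\beta t}.
\]
Put $\tilde E=E+\frac{d_0}2\Gamma$ and $b=\min\{\frac14,\frac\beta2\}$. By \eqref{energy} and \eqref{apriori},
\[
\dot{\tilde E}+b\tilde E\le-\frac{d_0}4Q+Ce^{-\beta t},\qquad\tilde E\ge-Ce^{-\beta t},\qquad\tilde E(t_1)\le C .
\]
Multiplying the first inequality by $e^{b(t-t_1)}$ and integrating, we find $\int_{t_1}^{t_2}e^{b(t-t_1)}Q\,dt\le C$. By \eqref{high} and the Cauchy--Schwarz inequality, there is a constant $C_1$ with
\[
\int_{t_1}^{t_2}e^{b(t-t_1)/4}\,\theta_j^3|z_j|\,dt\le C_1,\qquad j\in J .
\]

Enlarge $t_0$ so that $\hat\theta_j=\theta_j$ and $\theta_j^{-1/2}\le b/4$ for $j\in J$. Let $\theta^*$ be the integer in $(\theta_j(t_1)+C_1,\ \theta_j(t_1)+C_1+1]$. As long as $\theta_j<\theta^*$,
\[
\frac d{dt}(\theta^*-\theta_j)\ge-\frac b4(\theta^*-\theta_j)-\theta_j^3|z_j|,
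\]
and therefore
\[
e^{b(t-t_1)/4}\big(\theta^*-\theta_j(t)\big)\ge\theta^*-\theta_j(t_1)-C_1>0 .
\]
So $\theta_j$ does not reach $\theta^*$. On every quiet interval, each gain in $J$ thus grows by at most $C_1+1$.

\medskip\noindent\emph{Step 5: counting transitions.} Fix $t_0$ and let $\bar\theta=\max_{j\in J}\theta_j(t)$ for some $t>t_0$. In the $\ell$-th transition zone a gain has speed at least $\frac14(\vartheta_\ell+1)^{-1/2}$. It therefore crosses this zone at most once, in time at most $2\sqrt{\vartheta_\ell+1}$. Only zones with $\vartheta_\ell\le\bar\theta$ are entered up to time $t$, and $\vartheta_{\ell+1}\ge2\vartheta_\ell$.

Hence the times in $[t_0,t]$ at which some gain in $J$ is in a transition zone form at most $|J|\log_2\bar\theta$ intervals, of total length at most $C\sqrt{\bar\theta}$. On these intervals each gain grows by at most $C(1+\sqrt{\bar\theta})$ in total, by \eqref{apriori}. The rest of $[t_0,t]$ consists of at most $1+|J|\log_2\bar\theta$ quiet intervals. By Step 4,
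\[
\bar\theta\le C\big(1+\log_2\bar\theta+\sqrt{\bar\theta}\big),
\]
with $C$ independent of $t$. This contradicts $\bar\theta\to\infty$. So all gains are bounded, and Step 3 completes the proof.
\end{proof}

\subsection{Monotone systems and distribution networks}

Consider the nodes
\begin{equation}\label{mono}
\dot x_i=f_i(x_i)+G_iu_i+P_i(w),\qquad y_i=G_i^Tx_i,\qquad(x_i-x_i')^T(f_i(x_i)-f_i(x_i'))\le0,
\end{equation}
with $C^2$ data. They are incrementally passive with $V_i=\frac12|x_i-x_i'|^2$, and they satisfy Assumption \ref{ass}. In \cite[Proposition 3]{BD15}, agreement is obtained for identical gradient nodes of this form, with linear disturbances that enter through the range of the input matrix and a nonexpansive exosystem. None of these restrictions is needed below.

\begin{corollary}\label{cor}
For the nodes \eqref{mono}, the conclusions of Theorem \ref{thm}(i) hold in each of the following cases.
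\begin{itemize}
\item[(a)] For all $i$, $x_i^Tf_i(x_i)/|x_i|\to-\infty$ as $|x_i|\to\infty$.
\item[(b)] The network is an inventory system $\dot x=B\lambda+P(w)$, $y=x$, and $\int_0^t\1^TP(w(t'))\,dt'$ is bounded in $t$ for each $w(0)\in\mc W$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $g=\mathrm{diag}(G_i)\B$, so that $z=g^Tx$, and let $\Pi$ be the orthogonal projector onto $\mc N(g^T)$. With $\lambda=-g^\dagger(f(x)+P(w))$, where $g^\dagger$ is the pseudo-inverse, the network becomes $\dot x=\Pi(f(x)+P(w))$. Its solution with $x(0)=0$ stays in $\mc N(g^T)$, so (R) holds if this solution is bounded. In case (a), $x^T\dot x=x^T(f(x)+P(w))<0$ for large $|x|$. In case (b), $\dot x=\1\1^TP(w)/n$.
\end{proof}

\subsection{Nodes with a shortage of passivity}

The same controllers apply to incrementally output-feedback passive nodes, as considered in \cite{KD17}, provided that these are strictly semipassive in the sense below (cf.\ \cite{Pog98}). Heterogeneous FitzHugh--Nagumo oscillators are an example.

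\begin{corollary}
Let the nodes \eqref{nodes} satisfy \eqref{ip} with an additional term $c|y_i-y_i'|^2$ on the right, and let $\mc Z(w)=\mc R(\B^T)$ for all $w\in\mc W$. Suppose that there are radially unbounded functions $U_i\in C^1$ and $\varrho_i\in C^0$ of $x_i$ with $\dot U_i\le y_i^Tu_i-\varrho_i(x_i)$ for all $x_i$, $u_i$ and $w\in\mc W$. Then the conclusions of Theorem \ref{thm}(i) hold, without assuming (R).
\end{corollary}
\begin{proof}
The additional term does not involve the inputs, so Lemma \ref{struct} remains valid. The inclusion $z\in\mc Z$ is automatic, and hence the controllers can be constructed. Only Step 1 has to be changed. Whenever $U=\sum_iU_i$ is large, $\dot U\le z^T\lambda\le C\sum_j\theta_j|z_j|$. By \eqref{budget}, $x$ is bounded. The matrix $D$ depends on $w$ alone and has a bounded time derivative, so
\[
\frac d{dt}\,\frac12z^TD^{-1}z\le z^T\tl+C|z|^2\le\sum_j(C\theta_j|z_j|-\nu_jz_j).
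\]
This gives \eqref{L2z}.
\end{proof}

\section{The role of the hypotheses}\label{sec.hyp}

\subsection{Passive internal models}

Hypothesis (P) is a real restriction, and not only a condition that is hard to verify.

\begin{proposition}\label{rigid}
Consider $\dot\eta=\phi(\eta,v)$, $\lambda=\psi(\eta)$, with $\eta\in\R^{N'}$, $\phi$ locally Lipschitz and $\psi$ continuous. Suppose that this system is incrementally passive with a regular $C^1$ storage function $W(\eta,\eta')$, as in \cite[Assumption 1]{BD13}. Then the $2\pi$-periodic outputs of its bounded solutions with $v=0$ span a space of dimension at most $N'+1$.
\end{proposition}
\begin{proof}
Take finitely many such solutions $\eta^a$, with outputs $\lambda^a$. Let $\mc O$ be the closure of the set of tuples $(\eta^a(2\pi i))_a$, $i=0,1,\dots$. This set is compact. The unforced solutions starting from any of its points have the outputs $\lambda^a$ and return to $\mc O$ at time $2\pi$.

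By regularity, $\sum_aW(\eta,\eta^a)$ attains its minimum on $\R^{N'}\times\mc O$. Let $\bar\eta(t)$ and $\eta^a(t)$ now denote the unforced solutions starting from a minimizer. Each $W(\bar\eta,\eta^a)$ is nonincreasing, so by minimality it is constant on $[0,2\pi]$. The endpoint is then a minimizer as well. Thus the row vectors $p_a=\partial_\eta W(\bar\eta(2\pi),\eta^a(2\pi))$ sum to zero.

For a continuous $v$, let $\eta_\epsilon$ be the solution from $\bar\eta(0)$ with input $\epsilon v$. Then $\eta_\epsilon-\bar\eta=O(\epsilon)$ on $[0,2\pi]$, so $(\eta_\epsilon(2\pi)-\bar\eta(2\pi))/\epsilon$ converges to some $\delta$ along a sequence $\epsilon\downarrow0$. Integrating the dissipation inequality for $\eta_\epsilon$ and $\eta^a$ and dividing by $\epsilon$, we get in the limit
\[
p_a\delta\le\int_0^{2\pi}(\psi(\bar\eta)-\lambda^a)^Tv\,dt .
\]
Summing over $a$ and varying $v$ shows that $\sum_a(\psi(\bar\eta)-\lambda^a)=0$. All these inequalities are therefore equalities. So every linear relation among the $p_a$ also holds among the functions $\psi(\bar\eta)-\lambda^a$, which hence span at most $N'$ dimensions.
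\end{proof}

\begin{example}
Consider two inventories joined by one edge,
\[
\dot x_1=\lambda-e^{w_1},\qquad\dot x_2=-\lambda+e^{w_1},\qquad y=x,\qquad\dot w_1=w_2,\qquad\dot w_2=-w_1,
\]
with $\mc W$ the closed unit disc. The regulator equations force $\lambda^w=e^{w_1}$. These signals include the linearly independent functions $e^{a\cos t}$, $0\le a\le1$. By Proposition \ref{rigid}, no locally Lipschitz controller of any finite order satisfies (P). Corollary \ref{cor}(b) provides a locally Lipschitz controller of order $12$ that achieves global agreement.
\end{example}

\subsection{Outputs that degenerate with the disturbance}

Assumption \ref{ass} cannot be omitted from Theorem \ref{thm}, even for smooth data and a recurrent exosystem.

\begin{example}
Suspend a smooth diffeomorphism of the sphere that has a Smale horseshoe, with return time one, and embed the resulting flow in some $\R^q$. Let $\mc W$ be the suspension of the horseshoe. This exosystem is recurrent, and its solutions with phase zero correspond to the sequences $(\varsigma_i)\in\{\pm1\}^{\mathbb Z}$. Choose a smooth function $\alpha(w)$ that depends on $\mc W$ only on the phase, and a smooth function $\psi(w)$, such that along these solutions
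\[
\alpha>0\ \text{ on }(i,i+\tfrac12),\qquad\alpha=0\ \text{ on }[i-\tfrac12,i],\qquad\psi=\varsigma_i\ \text{ on }[i,i+\tfrac12].
\]
Join by one edge the incrementally passive nodes
\[
\dot x_1=\alpha(w)(u_1-\psi(w)),\qquad\dot x_2=\alpha(w)(u_2+\psi(w)),\qquad y_1=\alpha(w)x_1,\qquad y_2=\alpha(w)x_2 .
\]
Condition (R) holds with $x^w=0$ and $\lambda^w=\psi(w)$.

Suppose that a controller \eqref{edge} solves the problem. The equations for $(x,\xi)$ on $[0,i]$ involve only $\varsigma_0,\dots,\varsigma_{i-1}$. We can therefore construct a solution interval by interval, choosing $\varsigma_i$ so that $|\lambda(i)-\varsigma_i|\ge1$. This solution is bounded and satisfies $z\to0$. A subsequence of its integer shifts converges on $[0,\frac12]$ to a solution with $z=0$, a constant symbol $\varsigma$, and $|\lambda(0)-\varsigma|\ge1$. But $z=0$ forces $x_1=x_2$, and hence $\lambda=\varsigma$, on $(0,\frac12)$. This contradicts the continuity of $\lambda$.
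\end{example}

\section{Conclusions}

For incrementally passive input-affine networks with $C^2$ data that satisfy Assumption \ref{ass}, bounded solutions of the regulator equations suffice for global output agreement by finite-dimensional edge controllers. For recurrent exosystems they are also necessary. Neither a passive internal model nor a minimum-phase property is required.

The theorem is an existence result. The controllers run in a decentralized way, but their design uses the model of the whole network, and the functions $\gamma_{j\ell}$ are not given in closed form. We have not shown a convergence rate that is uniform in the initial state, and persistent measurement noise can make the gains drift. It remains open whether the theorem extends to nodes that are not affine in the input, and whether Assumption \ref{ass} can be dropped for nonexpansive exosystems.

\end{document}
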